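# Reversible Context-Free Grammars without Chain Productions: The Optimal Length of Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long the productions of a reversible context-free grammar must be when its parse trees may not be padded by empty or chain productions. We show that every context-free language over k letters whose sentences have at least two letters has a reversible grammar without such productions, with right-hand sides of length at most 2 log₃ k + O(1). If right-hand sides must have at least two symbols and sentences have at least three letters, the bound is 2 log_φ k + O(1), where φ is the golden ratio. Both bounds are optimal up to the additive constant, and no bound exists if shorter sentences are admitted. We also find the optimal bound for every larger fixed minimum sentence length. The grammars we construct are noncounting.

## 1 Introduction

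We study what kind of bracketing a teacher needs in order to teach a context-free language to Sakakibara's algorithm RC [Sak]. This algorithm identifies the reversible grammars from positive examples of unlabelled parse trees. The report [Sak] ends by asking which languages these grammars generate, and how they compare with the noncounting languages.

The journal version [Sak92] gives an ε-free reversible grammar for every context-free language without sentences of length less than two. Its construction relies on *chain productions* A → B. For example, the following grammar is not reversible, because its productions for S differ in just one nonterminal.

S → Ac | Bc,  A → a | aA,  B → b | bB

It becomes reversible if we replace S → Bc by S → T and T → Bc. The teacher must then bracket some sentences twice, and the number of brackets serves as a label. We can instead replace S → Bc by S → bc | bBc. This needs no padding, but it uses a longer production.

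Can padding always be avoided, and how long must the productions become? Call a grammar *chain-free* if it has no empty or chain productions, and *branching* if every right-hand side has at least two symbols. Its *rank* is the greatest length of a right-hand side. Our answer has three parts.

(1) *Padding is unnecessary.* A context-free language has a chain-free reversible grammar if its sentences have at least two letters. It has a branching reversible grammar if they have at least three. In both cases the grammar can also be made noncounting.

(2) *The rank can be bounded in terms of the alphabet alone.* Fix one of the two classes of grammars and a length μ. Let R(k) be the least m such that every context-free language over k letters, with all sentences of length at least μ, has a reversible grammar of rank at most m in the class. Then R(k) is finite in the four cases below, and infinite for smaller μ.

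(3) *The optimal rank is determined up to an additive constant.* We prove that

**R(k) = d log_λ k + O(1),**

with d and λ as follows. Here φ = (1+√5)/2, and ψ = 2.130… is the real root of x³ = x² + x + 3.

| Case | Grammars | μ | d | λ | d log_λ k |
|---|---|---|---|---|---|
| A | chain-free | 2 | 2 | 3 | ≈ 1.26 log₂ k |
| B | chain-free | ≥ 3 | 2 | 2φ | ≈ 1.18 log₂ k |
| C | branching | 3 | 2 | φ | ≈ 2.88 log₂ k |
| D | branching | ≥ 4 | 3 | ψ | ≈ 2.75 log₂ k |

The upper bound is Theorem 6 and the lower bound is Theorem 10.

## 2 Preliminaries

All grammars G = (N, Σ, P, S) are context-free and ε-free, and k = |Σ|. A grammar is *invertible* if no two productions with different left-hand sides have the same right-hand side. It is *reset-free* if productions A → αBβ and A → αCβ with B, C ∈ N force B = C. It is *reversible* if it has both properties.

A *skeleton* is an ordered tree with leaves labelled by terminals and internal nodes labelled σ. Its *yield* is the string of its leaves, and |t| is the number of leaves of t. We write K(G) for the set of skeletons of the parse trees of G from S. A skeleton σ(a₁, …, aᵢ) with all aⱼ ∈ Σ is *flat*. To *wrap* a leaf a is to replace it by σ(a).

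A *shape* is a skeleton with its leaf labels erased, and τ(w) is the skeleton with shape τ and yield w. A *context* c is a skeleton with one hole, and c[t] is the result of filling the hole with t.

A grammar is *noncounting* if there is an r such that c′[cʳ[t]] ∈ K(G) iff c′[cʳ⁺¹[t]] ∈ K(G), for all contexts c, c′ and skeletons t. This is the tree form of the definition in [CGM78].

**Lemma 1.** *Let G be reversible. In the parse trees of G from S, the label of an internal node is determined by the skeleton below it. It is also determined by the context around it.*

*Proof.* By invertibility and induction on height, a skeleton is derived from at most one nonterminal. For the second statement, walk from the root, which is labelled S, to the node. At each step the children off the path have determined labels, so reset-freeness determines the label of the child on the path. ∎

If a chain-free grammar generates a finite language, then S labels only the root of a parse tree from S, since otherwise the tree could be pumped. This explains the restrictions on μ.

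**Proposition 2.** *Every chain-free invertible grammar for {a, a², …, aⁿ}, and every branching invertible grammar for {a², …, aⁿ}, has rank at least n.*

*Proof.* We show by induction on i that S → aⁱ is a production for every sentence aⁱ. Otherwise a parse tree of aⁱ has a proper flat subtree. Its yield is a shorter sentence, so by induction and invertibility its root is labelled S. This is impossible. ∎

We use two published results.

* **Quadratic double Greibach normal form** [Hot78, Eng92]. Every ε-free context-free language has a grammar whose productions have the forms A → a and A → aαb, where a, b ∈ Σ and α consists of at most two nonterminals.
* **Bounded differences** [McD89]. Suppose X is a function of M independent random variables, and changing one variable changes X by at most Δ. Then Pr[X ≥ E X + a] ≤ exp(−2a²/(MΔ²)) for a > 0.

## 3 Blocks

From now on one of the cases A–D is fixed, together with μ. A grammar is *admissible* if it belongs to the class of that case. The *admissible shapes* in cases C and D are those in which every internal node has at least two children. In cases A and B they are obtained from these by wrapping any set of leaves.

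A *comb* is a leaf, or a skeleton σ(t, a) or σ(a, t), where t is a comb and a is a leaf. There are 2ʲ⁻² comb shapes with j ≥ 2 leaves. The *blocks* are:

* in case C, the combs;
* in case D, the combs and the flat skeletons with three leaves;
* in case B, the combs with any set of leaves wrapped;
* in case A, those blocks of case B that have no flat subtree with two leaves.

The following properties are immediate.

* Subtrees of blocks are blocks, and their flat subtrees have fewer than μ leaves.
* A node of a block has at most three children, and at most one of them has more than one leaf.
* A string of length j ≥ 2 is the yield of at least 2ʲ⁻² blocks.
* There are at most 4ʲ block shapes with at most j leaves.

For a leaf a put [a] = a. For a block t = σ(t₁, …, tᵢ), let [t] be a nonterminal with the single production [t] → [t₁]⋯[tᵢ]. We call these *block productions*.

A block, or its shape, is *basic* if it has at most d leaves. The numbers of basic shapes with 1, …, d leaves are (2, 3), (2, 4), (1, 1) and (1, 1, 3) in cases A, B, C and D. Hence in every case

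∑_{β basic} λ^(−|β|) = 1.

The *random row* is an infinite sequence of independent basic shapes laid side by side, each β having probability λ^(−|β|). A given sequence of basic shapes with n leaves in all is an initial segment of the row with probability λ⁻ⁿ. A term of the row has mean size 1.38… in cases A–C and 1.84… in case D.

## 4 Long Sentences

We first generate all sufficiently long sentences with rank four.

**Proposition 3.** *For every ε-free context-free language L there are a number n₀ and an admissible reversible grammar G₁ of rank at most 4 such that L(G₁) ⊆ L and L(G₁) contains every sentence of L of length at least n₀. The start symbol of G₁ occurs in no right-hand side.*

*Proof.* Take a grammar G₀ = (N₀, Σ, P₀, S₀) for L in quadratic double Greibach normal form, with S₀ in no right-hand side. Let T = N₀³ be the set of *tokens*, and let M = N₀² ∪ (N₀ × T × T) be the set of *messages*. Choose ℓ ≥ 2 with 2^(ℓ−2) ≥ 6|M|.

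*Step 1: grouping productions.* Let P′ consist of all productions of the following forms whose right-hand side is derivable from A in G₀. Here u and v are terminal strings of lengths between 1 and 4ℓ.

(i) A → uv, with |u|, |v| ≥ ℓ;

(ii) A → uBv, with max(|u|, |v|) ≥ ℓ;

(iii) A → uBCv.

We claim that if A derives w in G₀ and |w| ≥ 2ℓ, then A derives w using P′. We use induction on |w|. If |w| ≤ 7ℓ, cut w in the middle and use (i).

Otherwise call a node of the parse tree *heavy* if its yield has length at least 2ℓ. Descend from the root, writing u and v for the parts of w to the left and right of the current node. While |uv| < 2ℓ, that node has yield longer than 5ℓ. So its production has a right-hand side aαb, and it has a heavy child.

If it has two heavy children B and C, use A → (ua)BC(bv), of form (iii). If it has only one, labelled B, move to it. Now u and v are nonempty and |uv| ≤ 4ℓ. Use (ii) if |uv| ≥ 2ℓ, and otherwise continue. The induction hypothesis applies to the heavy nodes at which we stop, and the claim follows.

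*Step 2: envelopes.* An *envelope* is a pair (t, t′) of blocks, each with at most 4ℓ leaves. Consider a pair (u, v) of yields of an envelope with max(|u|, |v|) ≥ ℓ. For each message, reserve six envelopes with these yields, and say that they *carry* the message. By the choice of ℓ, no envelope need be reserved twice.

Divide each such set of six into two *twin classes* of three envelopes. Let every unreserved envelope form a class by itself. Number the classes 0, …, p−1 so that twins have consecutive numbers. Give the members of class g the weights g, g−p and g−2p, or just g if the class has one member. Distinct envelopes then have distinct weights h(t, t′).

*Step 3: the grammar.* The *main nonterminals* are the tuples ⟨A, x, y, s⟩, where A ∈ N₀, x, y ∈ T, and s is an integer with |s| < 2p. The start symbol is S = ⟨S₀, x₀, x₀, 0⟩ for a fixed token x₀.

For each production of P′ of form (i), (ii) or (iii), and each envelope (t, t′) with yields (u, v), we take respectively all productions of the following form whose integers are in range. Here h = h(t, t′).

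(I) ⟨A, x, y, h⟩ → [t] [t′], if the envelope carries (A, x, y);

(II) ⟨A, x, y, s+h⟩ → [t] ⟨B, x, y, s⟩ [t′], if the envelope carries (A, B);

(III) ⟨A, x, y, s+s′+h⟩ → [t] ⟨B, z, x, s⟩ ⟨C, z, y, s′⟩ [t′], where z = (A, B, C).

Adding the necessary block productions gives G₁. Every string derived from ⟨A, x, y, s⟩ is derived from A in G₀, so L(G₁) ⊆ L.

*Step 4: reversibility.* The three forms have right-hand sides of different lengths. None of these is the right-hand side of a block production: (I) contains two blocks with more than one leaf, and (II) and (III) contain a main nonterminal.

In each form the right-hand side determines the left-hand side. Indeed, A is given by the message or by z, the tokens are given by the message or by the children, and the integer is a sum. So G₁ is invertible.

Now suppose we know the left-hand side and all of the right-hand side except one nonterminal. If the missing symbol is first or last, subtraction gives h, and h determines the envelope. If it is a main nonterminal, subtraction gives its integer. Its other components are given by the left-hand side together with the message in (II), or together with the token z of its sibling in (III). Block nonterminals have only one production. So G₁ is reset-free.

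*Step 5: long sentences are generated.* Put n₀ = 16ℓp. Let w ∈ L with |w| ≥ n₀, and take a parse tree of w over P′. Call its nodes of forms (i) and (ii) *flexible*. Each production contributes at most 8ℓ letters, and form (i) occurs once more than form (iii). So there are at least p flexible nodes.

Assign tokens from the root downwards, starting with (x₀, x₀) and following (II) and (III). This fixes the message at each flexible node. At each node of form (iii), choose an envelope with the correct yields and with weight in [0, p). At each flexible node choose the lower of the two twin classes. Then change at most p−1 flexible nodes to the upper twin, so that the sum of all chosen class numbers is divisible by p.

List the nodes recursively, putting a node of form (ii) before its subtree and a node of form (iii) between its two subtrees. The list begins and ends with flexible nodes, and no two nodes of form (iii) are adjacent. Go through the list adding weights. At each flexible node choose the member of its class that brings the running sum into [0, p). This is possible because the previous sum plus the class number lies in [0, 3p).

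All running sums lie in [0, 2p). The final sum lies in [0, p) and is divisible by p, so it is 0. Each subtree occupies an interval of the list, so its total weight has absolute value less than 2p. Taking these totals as the integer components gives a parse tree of w in G₁. ∎

## 5 Short Sentences

The remaining sentences form a finite set, but their lengths are not bounded in terms of k. We give each of them one production for S. The shapes of the blocks in this production will store enough information to restore any one block.

Put q = ⌈d log_λ k⌉ + q₀, where q₀ is a sufficiently large absolute constant. A *body* is a sequence of at most q block shapes.

**Lemma 4.** *For every n > q there is a number j = j(n) ≥ 2 and a family of at least (4k)ʲ bodies, each with n leaves in all and at most j leaves in any block. If n ≤ 3.7q, then j ≤ 4. If n > 3.7q, then every body in the family has exactly q blocks, each with ⌊n/q⌋ or ⌈n/q⌉ leaves.*

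*Proof.* First let n ≤ 1.25q, and take j = d. The random row has a shortest initial segment with at least n−2 leaves, and this segment has at most n leaves. With probability at least λ⁻² it is completed to exactly n leaves by single unwrapped leaves.

The mean size of a term exceeds 1.25. So for large q₀, the probability that the first q terms have fewer than n leaves is below λ⁻²/2. Hence there are at least λⁿ⁻²/2 bodies of basic shapes with n leaves. This is at least (4k)ᵈ for large q₀.

Next let 1.25q < n ≤ 3.7q. Take j = 2, 3 or 4 according as n/q lies in (1.25, 1.75], (1.75, 2.5] or (2.5, 3.7]. Use i = ⌈(n−q)/(j−1)⌉ combs with j leaves and n − ji single leaves, in any order. The number of blocks lies between q−2 and q.

Put θ = (n−q)/((j−1)q). It lies in [1/4, 3/4], [3/8, 3/4] or [1/2, 9/10] respectively. With H the binary entropy function, the number of bodies is

2^(q(H(θ) + (j−2)θ) − o(q)) ≥ 2^(0.4jq − o(q)).

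By concavity, this inequality need only be checked at the ends of the three intervals.

Finally let n > 3.7q, and take j = ⌈n/q⌉. Use q combs whose sizes are fixed and as equal as possible. This gives 2^(n−2q) ≥ 2^(0.4jq) bodies.

In the last two ranges, wrapping leaves multiplies the count by 2ⁿ ≥ 2^(0.5jq) in case B. In case A it multiplies the count by at least 2ⁿ(3/4)^q ≥ 2^(0.41jq). The coefficient of jq in the exponent is therefore 0.81, 0.9, 0.4 and 0.4 in cases A, B, C and D. On the other hand, (log₂ k)/q is less than 0.80, 0.85, 0.37 and 0.37 respectively.

So there are at least kʲ 2^(0.01jq − o(q)) bodies, with the error term uniform in n. This is at least (4k)ʲ for large q₀. ∎

Fix n > q and j = j(n). Number the block shapes with at most j leaves by distinct residues modulo 4ʲ. By the pigeonhole principle, Lemma 4 provides kʲ bodies in which the numbers of the blocks have the same sum modulo 4ʲ. Index these bodies by the vectors in (ℤ/k)ʲ.

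Identify Σ with ℤ/k. The *syndrome* of a string w of length n+5 is the vector in (ℤ/k)ʲ whose i-th entry is the sum of the letters in positions congruent to i modulo j.

We now define a production p_w for every string w of length at least μ.

* If |w| ≤ q+5, then p_w is S → w.
* If |w| = n+5 with n > q, then p_w is S → [t₁]⋯[t_r], where the yields of the blocks tᵢ concatenate to w. The first four blocks form a *tag*. The tag has a fixed two-leaf block shape in place (n mod 4) + 1, and single unwrapped leaves in its other three places. The shapes of the remaining blocks form the body indexed by the syndrome of w.

Every p_w has a right-hand side of length at most q+5.

**Lemma 5.** *If p_w is S → α[t]β and p_{w′} is S → α[t′]β, where [t] and [t′] are nonterminals, then t = t′.*

*Proof.* Let |w| = n+5 and |w′| = n′+5. The two tags have their nonterminal in the same place, so n ≡ n′ (mod 4). Also n − n′ = |t| − |t′|.

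If both blocks have at most four leaves, then |n − n′| ≤ 3. Otherwise assume |t| ≥ 5. Then the body of w has q blocks with at least four leaves each, and q−1 of them occur in the body of w′. Hence n′ ≥ 4(q−1) > 3.7q. Both |t| and |t′| are now within one of the size of a shared block, so |n − n′| ≤ 2. In either case n = n′.

The two bodies have the same sum and differ in at most one place, so they are equal. Thus w and w′ have the same syndrome. They agree outside at most j consecutive positions, and the syndrome determines the letters in those positions. Hence w = w′ and t = t′. ∎

## 6 Construction of the Grammar

We now combine the two constructions.

**Construction**

*Input:* a context-free language L whose sentences have length at least μ.

*Output:* a grammar G.

*Procedure:* Form G₁ and n₀ as in Proposition 3. For every w ∈ L with |w| < n₀, add p_w and the block productions that it needs.

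**Theorem 6.** *In each of the cases A–D, the grammar G is admissible, reversible and noncounting. It generates L and has rank at most d log_λ k + O(1), where the constant is absolute.*

*Proof.* The grammar is admissible and has rank at most q+5. Since S occurs in no right-hand side, adding p_w adds only w to the language. So L(G) = L.

*Reversibility.* Distinct block productions have distinct right-hand sides, and Step 4 separates them from (I)–(III). If the right-hand side of p_w consists of terminals, its length is at least μ. Every other kind of terminal right-hand side belongs to a block production and is shorter. If the right-hand side of p_w contains a nonterminal, it has at least five symbols, while productions of the other kinds have at most four. Thus G is invertible. The same comparison of lengths, together with Step 4 and Lemma 5, shows that G is reset-free.

*Noncounting.* By invertibility, a nontrivial context c induces a partial map F on the nonterminals, sending the label of the hole to the label of the root. It suffices to show that every cycle of F is a fixed point, for then F^|N| = F^(|N|+1).

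On a cycle, every node on the path to the hole has a main nonterminal as its label, and the productions on this path have form (II) or (III). The context determines their forms, their envelopes and the labels off the path. Consider the components of the label ⟨A, x, y, s⟩ of the hole.

* The first component of its image is determined by the message or the token z at the root of c. So A is constant on the cycle.
* F adds to s an integer determined by c. On a cycle this integer is zero.
* If the path uses only (II), then x and y are unchanged. Otherwise the lowest use of (III) forces x to equal the first token of a sibling, so x is constant on the cycle. The second token of the image is then either y itself or a value determined by c. So y is also constant on the cycle.

Hence the cycle has one element. ∎

## 7 Lower Bound

We show that a random finite language needs the rank given by Theorem 6.

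The *width* of a shape with n leaves is the maximum of min(i, n−i) over its internal nodes, where i is the number of leaves below the node. Its *centre* is the lowest node with more than n/2 leaves. If the width is at most j, where j ≥ 1, then at most j leaves lie outside the centre, and every child of the centre has at most j leaves.

For a reversible grammar G and a shape τ with n leaves, put

W_τ = {w ∈ Σⁿ : τ(w) ∈ K(G)}.

**Lemma 7.** *Let X contain each string of Σⁿ independently with probability 1−δ, where n ≥ 2 and δ > 0. With probability tending to 1 as k → ∞, the following holds. For every reversible G with L(G) ∩ Σⁿ = X and every shape τ with n leaves and width j ≥ 1,*

|W_τ| ≤ 4δ⁻¹ n kⁿ⁻ʲ ln k.

*Proof.* Take a node that attains the width. It divides each string into the part below the node and the part outside it. Call these u and v, in the order for which |u| = j. By Lemma 1 there are partial functions f and g such that W_τ consists of the strings for which f(u) and g(v) are defined and equal.

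We may assume that both functions take values in {1, …, kʲ}. Allowing for the position of the node, the number of sets of this form is at most

n²(kʲ+1)^(2kⁿ⁻ʲ) ≤ exp(3n kⁿ⁻ʲ ln k).

A fixed set larger than the stated bound is contained in X with probability at most exp(−4n kⁿ⁻ʲ ln k). Sum over these sets and over j ≤ n/2. ∎

Call an admissible shape with n leaves *relevant* if its width is at least 2 and, in cases A and C, it has no flat subtree with μ leaves. Call it *principal* if, in addition, its width is d and its centre has a child with d leaves. The children of the centre of a principal shape are basic.

**Lemma 8.** *There is a constant ρ < 1 such that, if k ≥ λ^(n/d), the sum of k^(−width(τ)) over the relevant shapes τ that are not principal is O(ρⁿ).*

*Proof.* Let sᵢ be the number of branching shapes with i leaves. These are the little Schröder numbers 1, 1, 3, 11, 45, 197, 903, …. Their generating function is (1 + x − √(1−6x+x²))/4 [Sta99], and evaluating it at x = 1/6 shows that sₙ ≤ 6ⁿ.

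For fixed j, a shape of width at most j has O(1) possibilities for its part outside the centre. Suppose that ∑_{i≤j} sᵢ y⁻ⁱ ≤ 1. By induction on n′, at most y^(n′) sequences of branching shapes with at most j leaves each have n′ leaves in all. So there are O(yⁿ) branching shapes of width at most j. We can take

y₂ = φ,  y₃ = 2.2,  y₄ = 2.6,  y₅ = 3,  y₆ = y₇ = 4.

We treat all widths j ≥ 8 together as j = 8, with y₈ = 6.

In cases A and B we have k ≥ 3^(n/2), and wrapping multiplies the counts by 2ⁿ. Since 2yⱼ < 3^(j/2) for 3 ≤ j ≤ 8, widths above 2 make an exponentially small contribution.

In cases C and D we have k ≥ φ^(n/2), and yⱼ < φ^(j/2) for 4 ≤ j ≤ 8. For width 3 in case C, the flat shape with three leaves is excluded. We can therefore take y = 2, because 1/2 + 1/4 + 2/8 = 1, and 2 < φ^(3/2). For width 2 in case D we use φ < ψ^(2/3).

There remain the shapes of width d whose centre has no child with d leaves. Their numbers are O(2ⁿ), O(2ⁿ), O(1) and O(φⁿ) in the four cases. Each is exponentially smaller than λⁿ ≤ kᵈ. ∎

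There are O(λⁿ) principal shapes. Applying Lemma 7 to them would lose a term of order log log k in the rank, so we estimate their contribution more closely.

A *site* is a basic shape other than a single unwrapped leaf, placed on an interval of {1, …, n} of the matching length. At most five sites start at any position, and at most five end there. Put ν(b) = ⌈log₂(b+6)⌉.

**Lemma 9.** *There is a constant C such that, for every set of b sites, at most Cλⁿ/(b+30) principal shapes have no more than ν(b+25) of these sites as children of the centre.*

*Proof.* Fix one of the O(1) possible parts outside the centre, and let I be the interval below the centre. Lay the random row from the left end of I. Each possible sequence of children is an initial segment of the row with probability at least λ⁻ⁿ.

At most 15 of the given sites are not contained in I. From the others we can select b′ ≥ b/15 − 1 sites whose starting positions are at least 3 apart.

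Consider a selected site starting at i, and condition on all terms of the row that start before i−2. These terms decide which of the earlier selected sites are terms of the row. The next term starts at i−2, i−1 or i. With probability at least λ⁻⁵, the row continues with single unwrapped leaves before position i and then with the shape of the site.

So the number of selected sites that are terms of the row stochastically dominates a binomial variable with parameters b′ and λ⁻⁵. By Chebyshev's inequality, it is at most ν(b+25) with probability O(1/(b+30)). Multiplying by λⁿ gives the result. ∎

**Theorem 10.** *In each of the cases A–D, for all sufficiently large k, there is a finite language over k letters, with sentences of length at least μ, all of whose admissible reversible grammars have rank at least d log_λ k − O(1).*

*Proof.* Put η = min(1, 1/(4C)), with C as in Lemma 9. Let n be the largest integer with λⁿ ≤ ηkᵈ. Then n = d log_λ k − O(1) and k ≥ λ^(n/d).

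Let X contain each string of Σⁿ independently with probability 1/2. In cases A and C, let Y contain each string of Σ^μ independently with probability 1 − k^(−1/2). In cases B and D let Y be empty. Our language is L = X ∪ Y.

*Choice of L.* A *system* U assigns to each basic block t with an internal node a set U(t) of strings of length |t| that contains the yield of t. There are at most 2^(5k⁶) systems.

Fix a system and a string w ∈ Σⁿ. A site, filled with the letters of w, is a block t. Call the site *loose in w* if |U(t)| ≥ 2, and let b(w) ≤ 5n be the number of loose sites. For a set J of pairwise disjoint loose sites, the *box* of J consists of the strings obtained from w by replacing the letters in each site of J by any member of its set U(t).

Call w *exceptional* if some J with |J| ≤ ν(b(w)) has a box that is contained in X and has at least b(w)+6 elements. There are at most 2^(b(w)) sets J, so w is exceptional with probability at most 1/64.

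Whether w is exceptional depends only on strings that differ from it in O(log n) positions. So changing the membership of one string in X changes the number of exceptional strings by at most k^(O(log n)). By the bounded differences inequality, more than kⁿ/32 strings are exceptional with probability at most exp(−k^(n−O(log n))). This still tends to zero after multiplication by the number of systems.

For large k we can therefore fix X and Y with the following properties.

* We have |X| ≥ kⁿ/3, and X satisfies the conclusion of Lemma 7 with δ = 1/2.
* For every system, at most kⁿ/32 strings are exceptional.
* In cases A and C, the set Y omits at most 2k^(μ−1/2) strings of length μ, and it satisfies the conclusion of Lemma 7 with length μ and δ = k^(−1/2).

Suppose that G is an admissible reversible grammar for L of rank at most n−2. We bound the number of its sentences of length n.

*Shapes that are not relevant.* No shape of width at most 1 occurs, since its centre would have at least n−1 children.

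In cases A and C there are at most three non-flat admissible shapes with μ leaves, and each has width 1. By the properties of Y, the production S → z is therefore present for all but O(k^(μ−1/2) log k) strings z of length μ. Since L is finite and G is invertible, the flat skeleton of such a z is never a proper subtree of a member of K(G). So only O(n k^(n−1/2) log k) = o(kⁿ) sentences of length n have a skeleton with a flat subtree of μ leaves.

*Relevant shapes that are not principal.* By Lemmas 7 and 8, these account for O(ρⁿ n kⁿ log k) sentences. This is o(kⁿ), since log k = O(n).

*Principal shapes.* Let U(t) be the set of strings of length |t| derived from the nonterminal that derives t. If no nonterminal derives t, let U(t) contain only the yield of t. This defines a system.

For a principal shape τ, let a(τ, w) be the number of children of its centre that are loose sites in w. Mark the first child of the centre that has d leaves.

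If w ∈ W_τ, the box of any set of loose children is contained in X, because their subtrees can be replaced independently. So if w is not exceptional, then

a(τ, w) < ν(b(w)) and |U(t)| ≤ b(w) + 5,  (∗)

where t is the marked block of τ(w).

Fix τ and the n−d letters v outside the marked child. Suppose that some non-exceptional w ∈ W_τ extends v. By Lemma 1, the context determines the label of the marked child. By (∗), at most b(w)+5 members of W_τ extend v.

At most 25 sites overlap the marked child. Hence each of the kᵈ strings w′ ∈ Σⁿ that extend v satisfies

b(w) ≤ b(w′) + 25 and a(τ, w′) ≤ a(τ, w) + 1 ≤ ν(b(w′)+25).

Average over these w′, and then sum over τ and v. The number of non-exceptional sentences with a principal shape is at most

k⁻ᵈ ∑_{w′ ∈ Σⁿ} (b(w′)+30) · |{τ principal : a(τ, w′) ≤ ν(b(w′)+25)}|.

By Lemma 9 this is at most Cλⁿkⁿ⁻ᵈ ≤ kⁿ/4.

Altogether |X| ≤ kⁿ/4 + kⁿ/32 + o(kⁿ), which contradicts |X| ≥ kⁿ/3. So every admissible reversible grammar for L has rank at least n−1. ∎

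Theorems 6 and 10 give R(k) = d log_λ k + O(1) in all four cases.

## 8 Concluding Remarks

The number R(k) has a direct meaning for learning. By Theorem 4 of [Sak], on any enumeration of K(G) for a reversible G, the guesses of RC converge to a grammar with the same skeletons. Conversely, every guess of RC is reversible, and each of its productions copies the children of a node of some example. So R(k) is the least number of children per node with which admissible skeletons can teach RC every nonempty context-free language over k letters whose sentences have length at least μ. The teacher in our construction chooses the bracketing, which need not be the one intended by a given grammar.

We close with earlier work. The closest result is the normal form theorem of Sakakibara [Sak92], whose grammars generalize the reversible automata of Angluin [Ang82]. Case A of Theorem 6 removes the chain productions from its ε-free version, under the same hypothesis on the language. The difficulty that short sentences cause for invertible chain-free grammars, seen in Proposition 2, is an old one; see Gray and Harrison [GH72].

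Several of our tools are also familiar. Recording a history to make a computation reversible is due to Bennett [Ben73]. The syndrome of Section 5 is the standard interleaved parity check for a burst of erasures. The sets W_τ are blocky matrices, and Lemma 7 uses the usual counting argument for them; see [AY24].

We have not determined the additive constants or minimized the number of productions. We have also not characterized which languages with sentences shorter than our hypotheses allow have admissible reversible grammars.
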